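# THE VOLUME OF THE SET OF POLYGONAL PATTERNS AND THE FORM OF A TYPICAL PATTERN

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the completely random T-tessellation of a convex polygon in which no two diameters have a common end. As the intensity $z$ grows, we find the logarithm of the normalizing constant up to a factor $1+o(1)$. For the unit square it is $2^{3/4}e\,z^{-1/2}e^{\sqrt2 z}$. A typical tessellation condenses into a bundle of exponentially many segments along one diameter. We determine the profile of this bundle and the distribution of its ends. In a rectangle, every local sampler has at least doubly exponential mixing time.

## 1. Introduction

Let $D$ be a compact convex polygon with non-empty interior. A *pattern* (T-tessellation) is a finite system of segments in $D$, carried by different lines that meet the interior of $D$. The segments have disjoint interiors, and each end of a segment lies on $\partial D$ or in the interior of another segment.

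Let $\mu=d\theta\,d\rho$ be the invariant measure on lines. The lines meeting a segment of length $l$ have measure $2l$. On patterns we use the measure

$$\lambda(E)=\sum_{n\ge0}\frac1{n!}\int\#\{T\in E:\ T\text{ is carried by }l_1,\dots,l_n\}\,\mu(dl_1)\cdots\mu(dl_n).$$

Null sets are discarded, so lines are always in general position. With $N$ the number of segments, put

$$Z(z)=\int z^N d\lambda,\qquad dP_z=z^N d\lambda/Z(z).$$

By scaling, $Z(z)$ is the measure of the set of all patterns in $zD$.

Mikkov [1] proved that $Z(z)<\infty$ for the square; his estimate gives $\ln Z(z)\le e^{Cz\ln z}$ for large $z$. Kahn [2] proved finiteness for convex domains. Kiêu, Adamczyk-Chauvat, Monod and Stoica [3] named $P_z$ the *completely random T-tessellation*, based a family of Gibbs models on it, and constructed a sampler using splits, merges and flips. The length-weighted model of Arak, Clifford and Surgailis [4] is explicitly solvable. For $P_z$, however, these works leave open both the size of $Z$ and the appearance of a typical pattern.

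A *diameter* is a segment in $D$ of the greatest possible length $\delta$. We assume throughout that

> **(A)** no two diameters of $D$ have a common end.

This covers all rectangles and all polygons with a unique diameter.

For a diameter $\Delta$, choose coordinates in which its ends are $(\pm\delta/2,0)$. At these ends the sides of $D$ form angles $\alpha_\pm$ (above) and $\beta_\pm$ (below) with $\Delta$. All these angles are less than $\pi/2$. Put

$$g_\pm(y)=\begin{cases}y\cot\alpha_\pm,&y\ge0,\\ |y|\cot\beta_\pm,&y<0,\end{cases}\qquad \sigma_\pm=\tan\alpha_\pm+\tan\beta_\pm .$$

If $\Delta$ is a side, we take $D\subset\{y\ge0\}$ and $\beta_\pm=0$, and use only $y\ge0$. Near the ends of $\Delta$, the horizontal distance to the boundary is $u(x,y)=\delta/2-|x|-g_\pm(y)$. Define the probability densities $f_\pm=(2z/\sigma_\pm)e^{-2zg_\pm}$ and the numbers

$$F_\Delta=e\sqrt{\frac{\sigma_+\sigma_-}{\delta z}}\;e^{\delta z},\qquad F=\max_\Delta F_\Delta .$$

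**Theorem 1.** *Under* (A), $\ln Z(z)=(1+o(1))F$ *as* $z\to\infty$.

**Corollary.** *For the set $\Omega^a$ of all patterns in a square of side $a$,*

$$\ln\lambda(\Omega^a)\sim 2^{3/4}e\,a^{-1/2}e^{\sqrt2\,a},\qquad a\to\infty .$$

Put $\varepsilon=z^{-2/3}$. A segment is *main* for $\Delta$ if it meets both lines $x=\pm(\delta/2-\varepsilon)$. Let $y_\pm$ be its ordinates on these lines, and let $M$ be the number of main segments.

**Theorem 2.** *Assume* (A). *For every $\eta>0$ there is $c>0$ such that, for large $z$, with $P_z$-probability at least $1-e^{-cF}$ there is a diameter $\Delta$ with $F_\Delta=F$ for which the following hold.*

a) $|M-F/2|\le\eta F$ *and* $|N-\delta zF|\le\eta zF$.

b) *The segments that are not main have total length at most $\eta F$. All but $\eta N$ segments are shorter than $z^{-16}$ and have an end on a main segment.*

c) *The empirical distribution functions of the ordinates $y_\pm$ are uniformly within $\eta$ of the distribution functions with densities $f_\pm$.*

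d) *The empirical distribution function of $2zu$ over the $2M$ ends of main segments is uniformly within $\eta$ of the distribution function of $V-1-\ln V$, where $V$ is uniform on $(0,1)$.*

Thus almost all the length and almost all the segments gather in a strip of width of order $1/z$. In a rectangle the pattern chooses one of the two diagonals, each with probability tending to $1/2$.

**Theorem 3.** *Let $D$ be a rectangle. Suppose that a Markov chain has invariant law $P_z$ and adds, removes or alters at most $o(F)$ segments in one step. Then its mixing time (total variation, threshold $1/4$) is at least $\exp((1-o(1))F)$.*

The sampler of [3] changes at most two segments in a step, so Theorem 3 applies to it.

Several earlier ideas enter the proofs. The sweep, and the factor $1/(m!)^2$ for $m$ non-crossing long segments, come from [1]. Counting the segments stopped by a given segment comes from [2]. So does the arrangement of long parallel segments joined by short ones, which appears there as a worst case. Lemma 1 adapts an argument of Ackerman, Barequet and Pinter [5] for rectangulations. The recursion of Section 4 is related to Knuth's tight pavings [6].

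The main work is an upper bound that loses only a factor $1+o(1)$ per main segment. For this purpose we code patterns in Section 2 and integrate over the codes in Section 3. Section 4 gives the matching lower bound, and Section 5 proves Theorems 2 and 3.

## 2. Coding of a pattern

From now on $z$ is large, and $C,c$ denote positive constants.

A main segment has $|y_\pm|\le C\varepsilon$ and slope $O(\varepsilon)$. A segment of length close to $\delta$ lies close to a diameter. If its ends are at horizontal distances $a,a'$ from the ends of that diameter, its length is at most $\delta-(a+a')+C(a+a')^2$. Hence a segment that is not main for any diameter has length at most $\delta-\varepsilon/2$.

Any two diameters of a plane set meet, and by (A) they cross at an interior point of both. So a pattern has main segments for at most one diameter. Fix $\Delta$, and let $\Omega_\Delta$ be the set of patterns with no main segments for the other diameters.

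**Classes of segments.** Let $T\in\Omega_\Delta$ and $\ell=z^{-16}$. A segment shorter than $\ell$ is *short*. A segment that is neither short nor main is *medium*.

Cover the plane by a grid of squares of side $\ell/10$. The *type* of a medium segment is the pair of squares containing its ends. There are $O(z^{64})$ types. The line and the type determine a *window*: the smallest interval of the line containing its intersections with both squares, intersected with $D$. The window contains the segment and has length at most $\delta-\varepsilon/2+\ell$.

The *foot* of a short segment is its point with the least $|x|$. Join two short segments if one ends on the other. In each component of this graph choose a segment whose foot has the least $|x|$, call it the *root*, and choose a spanning tree. The foot of a root lies on $\partial D$, on the line $x=0$, or on a main or medium segment. In the last case the root is called a *rung*, and the segment carrying its foot is its *parent*. Different rungs are disjoint.

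Medium segments, and short segments other than rungs, are *exceptional*. We write

- $k$ for the number of exceptional segments;
- $k'$ for the number of rungs with a medium parent;
- $r$ for the number of main lines that meet another main line in $D$.

**Arms.** From its point with $x=0$, follow a main line in either direction until it meets $\partial D$ or the interior of a rung. This gives two *arms*, which together contain the main segment. In the second case we say that the rung *kills* the arm. The *counter* $j$ of a rung is the number of arms it kills.

The main lines, together with the lines, parents and counters of the rungs, determine all arms. To see this, regard $|x|$ as time. The arms start at time $0$. Each rung starts at its foot and kills the first $j$ living arms that it meets. Induction over the successive meetings shows that this reproduces the arms.

**The code.** The code of $T$ records the line and class of every segment, together with:

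- the type of each medium segment;
- the parent and counter of each rung;
- the foot of each other root (at most three possibilities);
- the predecessor in the spanning tree of each remaining short segment.

Every short segment now has a known point, its *anchor*. For a root this is the foot. Otherwise it is the intersection with the predecessor's line. For each exceptional short segment we add one bit, naming a side of the anchor on which the segment continues.

The code then determines an interior point of every segment that lies on no other line. We call it the *seed*. For a main segment take the point with $x=0$. For a medium segment take the projection of the midpoint between the centres of its two squares. For a short segment take a point next to the anchor.

**Lemma 1.** *Let $O$ consist of $\partial D$ and finitely many intervals of lines. Take $b$ further lines with seeds, all lines being in general position. Consider systems of $b$ segments in $D$, one on each of these lines, with the following properties. Each segment has its seed in its interior. The interiors avoid $O$ and one another. Each end lies in $O$ or in the interior of another segment. There are at most $18^b$ such systems.*

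*Proof.* Let $t(S)$ be the number of systems on a subset $S$ of the lines. In every system at least $|S|/3$ segments carry at most two ends of other segments. Remove such a segment $s$. Prolong the segments that ended on it, one after the other, until they meet $O$ or the interior of another segment. The result is a system on $S\setminus\{s\}$.

Record how many prolonged segments cross $s$ on each side of its seed. There are six possibilities. These two numbers determine the ends of $s$. Cutting the crossing segments at $s$, and keeping the parts with their seeds, restores the original system. Therefore

$$\tfrac13|S|\,t(S)\le6\sum_{s\in S}t(S\setminus\{s\}),$$

and the lemma follows by induction. ∎

**Lemma 2.** *At most $18^{r}(18^7z^{12})^k e^{N/z^2}$ patterns have a given code.*

*Proof.* Call the following segments *active*:

1. the exceptional segments;
2. the $r$ main segments whose lines meet another main line in $D$;
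3. the main segments and rungs on which an exceptional segment ends, and the main segments on which these rungs end.

The first two groups are determined by the code. The third has at most $6k$ members, so it can be chosen in at most

$$\sum_{i\le6k}\binom Ni\le z^{12k}(1+z^{-2})^N$$

ways. Fix this choice.

Let $O$ consist of $\partial D$ and, for each inactive rung, the interval from its foot (excluded) to its last kill (included). The set $O$ is known from the code, and it avoids the interiors of all active and all main segments.

If a main segment ends on a rung, the rung kills its arm at that point. If it ends on another main segment, both are active. Hence every end of a main segment lies in $O$ or in the interior of an active segment. The same holds for the ends of active rungs and of exceptional segments, by the definition of the third group.

By Lemma 1 there are at most $18^{7k+r}$ possibilities for the active segments. They determine the rest of the pattern. An inactive main segment extends from its seed, in both directions, to the first point of $O$ or of the interior of an active segment. An inactive rung then extends from its foot to the next point of $\partial D$ or of the interior of a main or active segment. ∎

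## 3. Evaluation of the measure from above

Integration over finite sets always means $\sum_n\frac1{n!}\int$. When a set of lines is divided into classes, this integral becomes an iterated integral over the classes. Put $\zeta=ze^{2/z^2}=z+O(1/z)$.

Define $H(t)\ge0$ for $t\ge0$ by

$$H-1+e^{-H}=t .$$

Then

$$H'=\frac1{1-e^{-H}},\qquad \sqrt{2t}\le H\le t+1,\qquad\int_0^\infty(H'-1)\,dt=1. \tag{1}$$

Call the two sets $D\cap\{\pm x\ge\delta/2-2\varepsilon\}$ the *end zones*. In them put

$$t=2\zeta u+z^{-1/3},\qquad w=e^{-H(t)},$$

and put $w=0$ elsewhere. By (1), $H'(t)\le Cz^{1/6}$ in the end zones.

**Lemma 3.** *Fix $m$ main lines, and $q$ medium lines with their types. The integral of $\zeta^ne^{k'/z}$ over the possible sets of $n$ rung codes, summed over $n$, is at most*

$$e^{q(2z\delta-z^{1/3}/2)}\prod_{i=1}^m\exp\bigl(2z\delta+2-2zg_+(y_{+,i})-2zg_-(y_{-,i})+o(1)\bigr),$$

*where $o(1)$ is uniform.*

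*Proof.* Consider a Poisson process of triples (line, parent, $j$), $j\ge0$. The foot may lie on the chord of a main line or in the window of a medium line. The intensity is $\zeta\,w(\text{foot})^j\mu(dl)$, multiplied by $e^{1/z}$ for medium parents; here $0^0=1$.

Run the time evolution of Section 2, discarding each triple whose foot lies beyond the end of an arm. Let $R$ be the set of rung codes of a pattern. The retained set equals $R$ exactly when the process contains $R$ and has no other foot on the windows or on the arms determined by $R$. By the multivariate Mecke formula [7], the retained set has at $R$ the density

$$\zeta^ne^{k'/z}\prod_R w^{j}\cdot e^{-I(R)},\qquad I(R)=\int_{\text{arms}}\frac{2\zeta\,ds}{1-w}+\int_{\text{windows}}\frac{2\zeta e^{1/z}\,ds}{1-w},$$

where $ds$ is length. Kills occur at $|x|\ge\delta/2-\varepsilon$ and within distance $\ell$ of the foot, so $w(\text{foot})>0$ whenever $j\ge1$. A probability density integrates to at most 1. It is therefore enough to bound $e^{I(R)}\prod_Rw^{-j}$.

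*Arms.* The part of an arm outside the end zone contributes $\zeta\delta-4\zeta\varepsilon+O(z\varepsilon^2)$ to $I(R)$. Inside the zone, $dt/ds=-2\zeta(1+O(\varepsilon))$. The variable $t$ decreases from

$$t_0=4\zeta\varepsilon-2\zeta g_\pm(y_\pm)+O(z^{-1/3})$$

to a final value $t_1$. By (1) this part contributes

$$(1+O(\varepsilon))\bigl(H(t_0)-H(t_1)\bigr)\le t_0+1-H(t_1)+O(z\varepsilon^2).$$

Now distribute $\prod w^{-j}$ among the killed arms. Each receives a factor $e^{H(t_1)+o(1)}$, because its end is within $\ell$ of the foot of the killing rung. For an arm that is not killed we use $H(t_1)\ge0$. Since $z\varepsilon^2\to0$, every arm receives in total at most

$$\exp\bigl(z\delta+1-2zg_\pm(y_\pm)+o(1)\bigr).$$

*Windows.* A window of length $L$ contributes $2zL+O(1)$, plus the integral of $2\zeta e^{1/z}(H'-1)$ over its part in the end zones. This extra term is always $O(z\varepsilon\cdot z^{1/6})=O(z^{1/2})$. That is sufficient when $L\le\delta-c_0$, where $c_0$ is a small constant.

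A longer window that meets an end zone is close to $\Delta$, by (A). In each zone $u$ is then monotone along it, with $|du/ds|\ge1/2$. By (1) the extra term is $O(1)$. Since $L\le\delta-\varepsilon/2+\ell$, in all cases the contribution is at most $2z\delta-z^{1/3}/2$. ∎

Let $Y$ be the pair of increasing sequences formed by the ordinates $y_-$ and $y_+$ of the main segments. Let $Q_m$ be the joint law of two independent ordered samples of size $m$ with densities $f_-$ and $f_+$.

**Lemma 4.** *Uniformly in $m\ge0$ and in measurable sets $E$,*

$$\int_{\Omega_\Delta}\mathbf 1\{M=m,\,Y\in E\}\,z^Ne^{k+k'/z}d\lambda\le e^{o(F)}\left(\frac{\bigl((1+o(1))F_\Delta/2\bigr)^m}{m!}\right)^{2}Q_m(E)^{1/2}. \tag{2}$$

*Proof.* By Lemma 2 we may integrate over codes, with the following weights: $ze^{1/z^2}$ for every segment, a further $a=2e\cdot18^7z^{12}$ for every exceptional segment, and the overall factor $18^re^{k'/z}$. The constant $a$ includes the additional bit. We integrate the classes in turn.

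1) *Short segments that are not roots.* Suppose there are $i$ of them and $n$ other segments. The predecessors can be chosen in at most $(n+i)^i$ ways. Each line passes within $\ell$ of the anchor of its predecessor, so it ranges over a set of measure $2\pi\ell$. Integrate from the leaves of the trees towards the roots. Since $2\pi\ell\,aze^{1/z^2}\le1/(2z^2)$, we obtain at most

$$\sum_i\frac1{i!}\Bigl(\frac{n+i}{2z^2}\Bigr)^i\le\sum_i2^{-i}e^{(n+i)/z^2}\le3e^{n/z^2}.$$

Every remaining segment now has weight $\zeta$.

2) *Roots that are not rungs.* These contribute at most $\exp(Ca\zeta)=e^{o(F)}$.

3) *Rungs.* We apply Lemma 3.

4) *Medium segments.* Describe a line by its coordinates $v,v'$ on two parallel sections at distance $h$. If $\phi$ is its angle with their normal, then

$$d\mu=h^{-1}\cos^3\phi\;dv\,dv'. \tag{3}$$

All segments of one type cross two fixed parallel sections with $h\ge\ell/2$, within intervals of length $\ell/5$. They cross both sections in the same order. Hence the sets of $q$ such lines have measure at most $1/(q!)^2$.

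Each of these lines has weight $b=a\zeta\exp(2z\delta-z^{1/3}/2)$, and $\sum_q b^q/(q!)^2\le e^{2\sqrt b}$. All types together contribute at most $\exp(Cz^{64}\sqrt b)=e^{o(F)}$.

5) *Main segments.* The ordinates $y_-$ and $y_+$ have the same order. By (3) and Lemma 3, one main line has weight at most

$$(1+o(1))\,\frac z\delta\,e^{2z\delta+2}\,\frac{\sigma_+\sigma_-}{4z^2}\,f_-f_+\,dy_-dy_+=(1+o(1))\Bigl(\frac{F_\Delta}2\Bigr)^2f_-f_+\,dy_-dy_+ .$$

We arrive at (2), with $Q_m(E)^{1/2}$ replaced by $\int_{E\cap G}18^r\,dQ_m$. Here $G$ is the event that all ordinates are at most $C\varepsilon$ in absolute value. By the Cauchy–Schwarz inequality it remains to prove that

$$\int_G18^{2r}dQ_m\le(1+o(1))^m. \tag{5}$$

If the lines with numbers $i<j$ meet in the right end zone, then

$$y_{+,j}-y_{+,i}\le C\varepsilon\,(y_{-,j}-y_{-,i}).$$

Let $S_+$ be the set of gaps between consecutive lines that are covered by such intervals $[i,j]$. A minimal subcover covers each gap at most twice. So on $G$ the gaps in $S_+$ have total $y_+$-length at most $C\varepsilon^2$.

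Since $f_+\le Cz$, the corresponding spacings of a uniform sample have sum at most $\kappa=Cz^{-1/3}$. For a prescribed set of $s$ spacings this has probability at most $\binom ms\kappa^s$. Therefore, for any constant $A$,

$$\int_GA^{|S_+|}dQ_m\le\sum_s\binom ms^2(A\kappa)^s\le(1+\sqrt{A\kappa})^{2m}.$$

The same holds for the set $S_-$ defined at the left end. As $r\le2|S_+|+2|S_-|$, one more application of the Cauchy–Schwarz inequality gives (5). ∎

Summing (2) over $m$ and $\Delta$, and using $\sum_m(x^m/m!)^2\le e^{2x}$, we obtain

$$\ln Z\le(1+o(1))F .$$

## 4. Evaluation of the measure from below

Take a diameter with $F_\Delta=F$ and fix an integer $K\ge2$. Constants in this section may depend on $K$. Put

$$\vartheta=(1-e^{-2K})\,e^{-1}(K^K/K!)^{1/K},$$

and choose $m\equiv1\pmod K$ with $m=\vartheta F/2+O(1)$.

In this section $y_\pm$ are the ordinates at $x=\pm\delta/2$. Take $m$ lines with $g_\pm(y_\pm)\le K/z$ whose two sets of ordinates have the same order. These lines do not meet in $D$. The chord of such a line ends at

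$$x=\pm\bigl(\delta/2-g_\pm(y_\pm)\bigr)+O(z^{-2}).$$

We require all gaps between consecutive ordinates to be at most $z^{-6}$. For samples from the correspondingly truncated densities $f_\pm$, this has probability $1-o(1)$, since $m$ is exponentially large.

Use the first line, and every $K$-th line after it, as a full chord. These chords bound *blocks*, each made of $K$ strips. We fill the right and left halves of each block independently.

Consider a right half, and let $y_+$ belong to its lowest line. Divide it into $n$ consecutive vertical slots of width $\tau=z^{-3}$, each crossed completely by all $K+1$ lines, where

$$n\tau=\delta/2-g_+(y_+)+O(z^{-2}).$$

The lines joining two opposite sides of a convex quadrilateral have measure equal to the sum of its diagonals minus the sum of the other two sides [8]. So the lines crossing both bounding chords within a given slot have measure at least $2\tau-2Kz^{-6}$. Put $p=z(2\tau-2Kz^{-6})$.

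Pass through the slots from left to right. In each slot either do nothing, or choose two living lines and join them by a piece of such a crossing line. The living lines between the chosen two end on this piece. Lines that survive the last slot continue to $\partial D$. Different choices give different patterns.

If there are $c$ strips before a slot, then $i$ of the choices leave $i$ strips, for $1\le i\le c$. The weight of the half-block is therefore at least the last coordinate of

$$(\mathrm{Id}+pB)^n\mathbf 1,\qquad B_{ci}=i\,\mathbf 1\{i\le c\},\quad 1\le c,i\le K .$$

The eigenvalues of $B$ are $1,\dots,K$. The vector $v=(s-B)^{-1}\mathbf 1$ satisfies $v_1=1/(s-1)$ and $(s-c)v_c=sv_{c-1}$. Hence

$$v_K=s^{K-1}\Big/\prod_{i=1}^K(s-i),$$

whose residue at $s=K$ is $K^K/K!$. Since $np\to\infty$ and $np^2\to0$, the half-block has weight at least

$$(1+o(1))\frac{K^K}{K!}e^{Knp}=(1+o(1))\frac{K^K}{K!}\exp\bigl(K(z\delta-2zg_+(y_+))\bigr).$$

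The same bound holds on the left. Within a block the values of $zg_\pm$ differ by $o(1)$, so we may share the weight equally among $K$ of its lines. Only the last of the $m$ lines receives nothing, which costs a factor $e^{-O(z)}$. Integrating over the $m$ lines by (3), we get

$$Z\ge e^{-O(z)}\left(\frac{\bigl((1+o(1))\vartheta F/2\bigr)^m}{m!}\right)^2=e^{(\vartheta+o(1))F}.$$

Finally, $\vartheta\to1$ as $K\to\infty$. Theorem 1 is proved. The Corollary is the case $\delta=\sqrt2$, $\sigma_\pm=2$. ∎

## 5. The typical pattern

We call an event *negligible* if its probability is at most $e^{-cF}$ for some $c>0$ and all large $z$. The symbol $\mathsf E$ denotes expectation under $P_z$.

**Proof of Theorem 2, a)–c).** Divide (2) by $Z=e^{(1+o(1))F}$ and sum over $m$. We find that the following are negligible:

- the sets $\Omega_\Delta$ with $F_\Delta<F$, because $F_\Delta/F$ does not depend on $z$;
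- the event $|M-F/2|>\eta F$, by the tail bounds for the Poisson distribution;
- the events $k>\eta F$ and $k'>\eta zF$, by the factor $e^{k+k'/z}$ in (2);
- the failure of c), since its $Q_m$-probability is exponentially small in $m$.

For fixed real $s$, Theorem 1 gives

$$\mathsf E\,e^{sN/z}=Z(ze^{s/z})/Z(z)=\exp\bigl(F(e^{\delta s}-1+o(1))\bigr).$$

Markov's inequality with small $s$ of either sign gives the estimate for $N$.

The segments that are not main have total length at most $\delta k+\ell N$. All segments except $M+k+k'$ are rungs with a main parent. Since $\eta$ is arbitrary, b) follows.

**Proof of Theorem 2, d).** We work on $\Omega_\Delta$, where $F_\Delta=F$. Fix a compact interval $W\subset(0,\infty)$ and put

$$J=\int_W(1-e^{-H})\,dt .$$

Let $A$ be $2\zeta$ times the length of the main segments in the part of the end zones where $t\in W$. Let $n_0$ be the number of rungs with counter 0 whose feet lie on this part of the main segments. We show that $|A-JF|>\eta F$ is negligible for each $\eta>0$.

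For $|s|\le1/2$, let $H_s$ coincide with $H$ to the left of $W$ and solve

$$H_s'=\frac1{1-e^{-H_s}}+s\mathbf 1_W .$$

Then $H_s(t)\ge H(t/2)$. Differentiating $H_s-1+e^{-H_s}$, we find that to the right of $W$

$$H_s(t)\le t+1+\gamma_s,\qquad \gamma_s=s\int_W(1-e^{-H_s})\,dt=sJ+o(s).$$

Repeat the proof of Lemma 3 with $w=e^{-H_s}$ and an additional weight.

- For $s>0$ the weight is $e^{sA}$. We bound $A$ by the corresponding length of the arms.
- For $s<0$ the weight is $(1+s)^{n_0}$. We multiply the Poisson intensity of these rungs by $1+s$.

In both cases the integrand along an arm in an end zone becomes $2\zeta H_s'$. Since $t_0\to\infty$ uniformly, the bound for each arm is multiplied by $e^{\gamma_s}$. The bound for windows remains valid because $H_s(t)\ge H(t/2)$. Thus (2) holds with the additional weight and with $F_\Delta e^{\gamma_s}$ in place of $F_\Delta$.

The expectation of either weight on $\Omega_\Delta$ is therefore at most $\exp(F(e^{\gamma_s}-1+o(1)))$. Taking $|s|$ small, we see that

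$$A>(J+\eta)F\quad\text{and}\quad n_0<(J-\eta)F\quad\text{are negligible.} \tag{6}$$

It remains to compare $n_0$ with $A$. Let $n_1$ count the short segments that have their foot on the part of the main segments where $t\in W$, and on which no segment ends. No main segment ends on a rung with counter 0, so $n_0\le n_1+2k$.

Any subset of these $n_1$ segments can be removed, leaving a pattern with the same main segments. Given that pattern, each removed segment is determined by its line and the main segment carrying its foot. Such pairs have $z\mu$-measure at most $A$. Expanding $(1+s)^{n_1}$ as a sum over subsets, we get for $s>0$

$$\mathsf E\bigl[(1+s)^{n_1}e^{-sA};\,\Omega_\Delta\bigr]\le1 .$$

Take $s$ small and use the upper bound for $A$ in (6). It follows that $n_1>A+\eta F$ is negligible. Together with (6) and the bound for $k$, this proves the claim about $A$.

Let $\widehat G$ be the empirical distribution function of $t$ over the ends of the main segments. Then

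$$A=(1+o(1))\,2M\int_W\widehat G\,dt .$$

By a), the integral of $\widehat G$ over $W$ is arbitrarily close to $J$ outside a negligible event. Apply this to finitely many short intervals $W$. By monotonicity, $\widehat G$ is uniformly close to the continuous function $1-e^{-H}$. This is the distribution function of $V-1-\ln V$. Since $t=(1+o(1))\,2zu+o(1)$, assertion d) follows. ∎

**Proof of Theorem 3.** Let $S$ be the set of patterns having a main segment for the first diagonal. By Theorem 2 and symmetry, $P_z(S)\to1/2$.

Let $b=o(F)$ bound the number of segments changed in a step. The chain can leave $S$ only from a pattern with $1\le M\le b$. By (2) and Theorem 1, these patterns have probability at most

$$e^{-F+o(F)}\sum_{m\le b}\bigl(F^m/m!\bigr)^2=e^{-F+o(F)} .$$

Start the chain from $P_z(\,\cdot\mid S)$. By invariance, its law at every time is at most $3P_z$. So it leaves $S$ within $n$ steps with probability at most $3ne^{-F+o(F)}$. While this is below $1/8$, its distance from $P_z$ exceeds $1/4$. Hence the mixing time is at least $e^{(1-o(1))F}$. ∎

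These results concern the part of the pattern that carries almost all its segments. We have not determined the arrangement of the remaining segments, nor treated domains with curved boundary or polygons violating (A).
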